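# Counting and Sampling Subsets Along Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given nonnegative weights on the subsets of size at most $k$ of an $n$-element set, we wish to estimate the total weight of the subsets of a query set and to sample one of them by weight. In Markov chain Monte Carlo the query set changes by a few elements per step, and the standard update takes time of order $n^{k-1}$. We show that detailed balance allows a polynomial speedup. If the chain is reversible and removes each element with probability $O(1/n)$ per step, our data structure draws exact samples and estimates the sum in amortized expected time $\tilde O(n^{k-2+1/k})$ per step. The weights, the stationary distribution, and the mixing time are arbitrary. We also show that any smaller exponent would give the same polynomial saving over brute force for independent queries from an arbitrary distribution. As an application, order MCMC for Bayesian networks of maximum indegree $k\ge3$ runs in amortized time $\tilde O(n^{k-1+2/(k+1)})$ per step instead of $n^k$, with the exact posterior as its stationary distribution.

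## 1 INTRODUCTION

We study the following problem. Let $N=\{1,\dots,n\}$, and let each $S\subseteq N$ have a weight $w(S)\ge0$, which vanishes when $|S|>k$. For a query set $Q\subseteq N$, *subset counting* asks for an approximation of

$$W(Q)=\sum_{S\subseteq Q}w(S),$$

and *subset sampling* asks for a random $S\subseteq Q$, drawn with probability $w(S)/W(Q)$.

These queries dominate the cost of several Markov chain Monte Carlo (MCMC) methods for learning Bayesian networks, beginning with the order MCMC of Friedman and Koller (2003). Niinimäki and Koivisto (2013) studied algorithms that add up heavy sets one at a time, and asked whether some other kind of algorithm could be faster. Lehtinen and Koivisto (2026) gave one, the block cover, which adds up precomputed partial sums. Its gains are substantial in experiments but at most polylogarithmic in the worst case. Their experiments use uniformly random queries, and they leave open how to exploit the query distributions that MCMC actually produces.

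This looks difficult, because a posterior can be concentrated on the hardest queries. The evident thing to exploit is that consecutive queries are similar. Updating the sum after one element has changed takes time $\tilde O(n^{k-1})$, and we know of no published method that is polynomially faster for all weights.

Here we exploit *reversibility* as well. For reversible chains with random local moves, we obtain three results.

- Exact sampling and approximate counting take amortized expected time $\tilde O(n^{k-2+1/k})$ per step, for all weights (Theorem 7). For example, the cost drops from $n$ to $n^{1/2}$ when $k=2$, and from $n^2$ to $n^{4/3}$ when $k=3$.
- For $k\ge3$, order MCMC can be accelerated by a factor of $n^{(k-1)/(k+1)}$, up to logarithms, for all local scores. The stationary distribution is unchanged, and the spectral gap is nearly unchanged (Theorem 9).
- Lowering the exponent $k-2+1/k$ by $\epsilon$ would let us answer independent queries from any distribution, in their decision version, in time $\tilde O(n^{k-\epsilon})$ (Theorem 10).

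To see why reversibility helps, suppose the weights are $0$ or $1$, and that a set $K$ of size $k-1$ can be completed to a set of weight $1$ by $a$ different elements of the current query set. When $a$ is large, we need not track which completions are present, since we can guess one and check it. The danger is that they disappear unnoticed. An irreversible chain can remove them all in $O(n\log n)$ steps. A reversible chain typically needs about $an$ steps, because it cannot sustain a drift in either direction. We may therefore leave $K$ unattended for a long time.

Section 3 develops this idea into a data structure, WATCH. Section 4 applies it to order MCMC, and Section 5 gives the matching reduction.

## 2 PRELIMINARIES

We first review earlier approaches, then define the chains we consider and recall two tools. Throughout, $k\ge2$ and $\lambda\ge1$ are fixed integers, $n$ is sufficiently large, and $\tilde O$ hides factors polylogarithmic in $n$. Arithmetic on reals and drawing uniform or exponential variables take unit time. We write $K+y$ for $K\cup\{y\}$.

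### 2.1 EARLIER APPROACHES

Suppose all $k$-sets have weight $1$ and $|Q|=n/2$. Even the idealized collector algorithm of Niinimäki and Koivisto (2013) must then visit $\Omega(n^k)$ sets. A block cover in polynomial memory has blocks of size $O(\log n)$, so it needs $\Omega(n^k/\log^k n)$ lookups. The gain from score pruning (Nikzad et al., 2025) likewise depends on the weights.

Deciding whether $W(Q)>0$ is the problem of independent set queries in a hypergraph. For graphs, Larsen and Williams (2017) save a factor $2^{\Omega(\sqrt{\log n})}$. The OMv hypothesis (Henzinger et al., 2015) and its extension OuMv$_k$ (Jin and Xu, 2022) assert that no polynomial saving is possible for worst-case queries. Henzinger et al. (2022) and Meir and Paz (2025) study dynamic problems under uniformly random and smoothed updates. Our updates need not resemble uniform noise: the chain may be confined to an arbitrary family of sets.

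The way we use lists is reminiscent of neighbor lists in molecular dynamics (Verlet, 1967) and of watched literals in SAT solving (Moskewicz et al., 2001). That reversible chains cannot drift is classical, as in the Varopoulos–Carne bound (Carne, 1985) and the theory of Markov type (Ball, 1992). Our contribution is to turn this fact into a running time bound with a matching reduction.

### 2.2 LOCAL WALKS

A *local walk* consists of a Markov chain $X_0,X_1,\dots$ on a finite state space, with transition matrix $P$ and a fixed initial state $x_0$, and a map $R$ from states to subsets of $N$. Writing $R_t:=R(X_t)$, we require the following.

**L1** For some positive distribution $\pi$, we have $\pi(x)P(x,y)=\pi(y)P(y,x)$ for all states $x,y$.

**L2** A step removes at most $\lambda$ elements from $R_t$.

**L3** From every state, each element is removed with probability at most $\lambda/n$.

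By L1 and L2, a step also inserts at most $\lambda$ elements. Random-scan Gibbs and Metropolis samplers on subsets of $N$ are local walks, whatever their target distribution. The initial state will enter our bounds only through

$$\beta:=1+\ln\frac1{\pi(x_0)}.$$

The data structure does not know $P$, $\pi$, or the states. It is given $R_0$ and, after each step, the inserted and removed elements. A query at time $t$ is any set $Q$ that differs from $R_t$ in at most $\lambda$ elements, specified by the difference. This includes proposals that the chain goes on to reject. The queries and the steps may depend on earlier answers, as long as $(X_t)$ has the law of the chain.

### 2.3 SUM TREES AND THE POWER INEQUALITY

A *sum tree* is a balanced search tree of weighted items in which each node stores the total weight below it. It supports insertion, deletion, and drawing an item by weight in logarithmic time.

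The *numerical radius* of an operator $A$ on a finite-dimensional complex inner product space is $\nu(A):=\max_{\|u\|=1}|\langle u,Au\rangle|$. We have $\|A\|\le2\nu(A)$, and Berger's power inequality states that $\nu(A^\ell)\le\nu(A)^\ell$ for all positive integers $\ell$ (see Pearcy, 1966). Hence

$$\|A^\ell\|\le2\,\nu(A)^\ell. \tag{1}$$

We work in $L^2(\pi)$, where $\|P\|\le1$, and identify a function with the operator of multiplying by it.

## 3 THE WATCH ALGORITHM

In Section 3.1 we prove that a local walk rarely leaves a fixed set quickly. Section 3.2 describes the lists we maintain, Section 3.3 the sampler, and Section 3.4 the resulting bounds.

### 3.1 COLLAPSES

Put $b:=\lceil64\lambda^3(2k+5)\ln n\rceil$. Our first lemma uses the exponential weight method of Davies (1987). Since L3 restricts only removals, we arrange the estimate so that insertions cost nothing.

**Lemma 1.** *Let $\Gamma\subseteq N$ and $f(x):=|\Gamma\cap R(x)|$. Let $a\ge b$ and $1\le\ell\le an/b$. Then the sets $E:=\{f\ge a\}$ and $F:=\{f\le a/2\}$ satisfy*

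$$\|1_EP^\ell1_F\|\le2n^{-2k-5}.$$

*Proof.* Let $\theta:=b/(16\lambda^3a)$, $\phi:=\theta\min\{f,a\}$, and $P_\phi:=e^{\phi}Pe^{-\phi}$. Write $\Delta:=\phi(x)-\phi(y)$. By L1, for every complex function $u$,

$$|\langle u,P_\phi u\rangle|\le\sum_{x,y}\pi(x)P(x,y)|u(x)||u(y)|e^{\Delta}=\sum_{x,y}\pi(x)P(x,y)|u(x)||u(y)|\cosh\Delta .$$

Combine the terms $(x,y)$ and $(y,x)$, naming the states so that $\Delta\ge0$, and use

$$2|u(x)||u(y)|\cosh\Delta\le|u(x)|^2+|u(y)|^2+|u(x)|^2\sinh^2\Delta .$$

This gives

$$\nu(P_\phi)\le1+\max_x\sum_{y:\,\Delta>0}P(x,y)\sinh^2\Delta .$$

By L2, $\phi$ can decrease from $x$ only if $f(x)<a+\lambda\le2a$. It does so only when an element of $\Gamma\cap R(x)$ is removed, which by L3 then has probability at most $2a\lambda/n$. The decrease is at most $\theta\lambda\le1$, so $\sinh^2\Delta\le2\theta^2\lambda^2$. Thus $\nu(P_\phi)\le1+4a\lambda^3\theta^2/n$. From (1) and $\ell\le an/b$ we get $\|P_\phi^\ell\|\le2e^{\theta a/4}$.

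Finally, $1_EP^\ell1_F=1_Ee^{-\phi}P_\phi^\ell e^{\phi}1_F$, with $\phi=\theta a$ on $E$ and $\phi\le\theta a/2$ on $F$. Its norm is therefore at most $2e^{-\theta a/4}=2e^{-b/(64\lambda^3)}$. □

Fix a family $\mathcal G$ of at most $n^{k+1}$ subsets of $N$. A time interval $[s,t]$ is a *collapse* if, for some $\Gamma\in\mathcal G$,

$$|\Gamma\cap R_s|\ge b\max\Big\{1,\frac{t-s}{n}\Big\}\quad\text{and}\quad|\Gamma\cap R_t|\le\frac{|\Gamma\cap R_s|}{2}.$$

Let $C$ be the largest number of collapses $[s_i,t_i]$ with $0\le s_1<t_1\le s_2<t_2\le\dots\le T$.

**Theorem 2.** *For every local walk, $\mathbb E\,C=O(\beta+Tn^{-k-1})$.*

*Proof.* A collapse has a *type* $(\Gamma,a,\ell)$, where $a=|\Gamma\cap R_s|$ and $\ell=t-s$. Since $b\le a\le n$ and $\ell\le an/b$, there are at most $n^{k+4}$ types, and Lemma 1 applies to each.

First start the chain from $\pi$. Fix the starting times and types of $r$ successive collapses, let $E_i,F_i$ be the corresponding sets of Lemma 1, and put $t_0:=0$. The probability that these collapses all occur is at most

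$$\Big\langle1,\ \prod_{i=1}^r\big(P^{s_i-t_{i-1}}\,1_{E_i}P^{t_i-s_i}1_{F_i}\big)\,1\Big\rangle\le\big(2n^{-2k-5}\big)^r .$$

Hence $\Pr_\pi(C\ge r)\le\binom Tr(2n^{-k-1})^r$, and so $\mathbb E_\pi2^C\le(1+4n^{-k-1})^T$.

For the chain started at $x_0$, we have $\mathbb E\,2^C\le\mathbb E_\pi2^C/\pi(x_0)$. The claim follows from Jensen's inequality, $\mathbb E\,C\le\log_2\mathbb E\,2^C$. □

### 3.2 WATCH LISTS

The data structure has an integer parameter $1\le\tau\le n$ and *levels* $j=0,\dots,J$, where $J:=\lceil\log_2n\rceil$. Level $j$ divides time into *epochs* of length $2^jn$, counted from the latest build. The epochs of different levels are thus nested. Level $j$ keeps a set $A_j\subseteq N$, which is a union of *snapshots* $R_s$ taken during its current epoch.

A *stem* is a set $K\subseteq N$ with $|K|\le k-1$. Each stem orders the elements $y\in N\setminus K$ by decreasing $w(K+y)$, with ties broken once and for all. We take $\mathcal G$ to be the family of initial segments of these orders.

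Let $c_j:=2^jb\tau$. Starting from $L_{J+1}(K):=N\setminus K$, define for $j=J,\dots,0$

$$\begin{aligned}I_j(K)&:=L_{j+1}(K)\cap A_j,\\ L_j(K)&:=\text{the first $c_j$ elements of $I_j(K)$, or all if there are fewer},\\ D_j(K)&:=I_j(K)\setminus L_j(K).\end{aligned}$$

We say that $K$ *watches* the elements of $L_0(K)$. The elements of $D(K):=\bigcup_jD_j(K)$ are *dormant* for $K$.

**Algorithm** WATCH

**W0** To *build* the structure at time $t$, start a new epoch at every level, let $A_j:=R_t$ for all $j$, and compute all the lists. Build at time $0$.

**W1** After each step, for every level $j$ whose epoch has ended, start a new epoch and let $A_j:=\emptyset$.

**W2** For $j=J,\dots,0$: if level $j$ has just started an epoch, or if $|R_t\setminus A_j|>n/\tau$, take a snapshot by adding the elements of $R_t\setminus A_j$ to $A_j$ one at a time. Keep the lists up to date throughout.

Every snapshot after the first in an epoch adds more than $n/\tau$ elements. So $A_j$ is a union of at most $\tau$ snapshots. Put $H_j:=A_j\cap\dots\cap A_J$, and call the elements of $H:=H_0$ *hot*. After W2,

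$$|R_t\setminus H|\le(J+1)n/\tau. \tag{2}$$

By the definition of the lists, a hot element outside $K$ belongs to exactly one of the sets $L_0(K),D_0(K),\dots,D_J(K)$.

**Lemma 3.** *A build followed by $T$ steps takes time $\tilde O(n^k+Tn^{k-2}\tau)$. The same bound holds for the number of changes to the lists.*

*Proof.* A build takes time $\tilde O(n^k)$. Maintaining $A_j$ and $R_t\setminus A_j$ takes time $\tilde O(n)$ per epoch and $\tilde O(1)$ per step.

Store the lists in balanced search trees. For each $j$ and $y$, also store the stems $K$ with $y\in L_{j+1}(K)$. When $y$ is added to $A_j$, these are exactly the stems whose lists change, and we propagate the changes down the levels in time $\tilde O(1)$ per change. It remains to count the insertions into the lists, to which the deletions can be charged.

By downward induction, $I_j(K)$ and $L_j(K)$ are initial segments of $H_j\setminus K$. Moreover, an element $y\in H_j\setminus K$ lies in $L_j(K)$ exactly when, for every $i\ge j$, it is among the first $c_i$ elements of $H_i\setminus K$. The same holds for $I_j(K)$ with $i>j$.

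During an epoch of level $j$, the sets $H_i$ with $i\ge j$ only grow, so the rank of $y$ in them never improves. Thus $y$ can enter $I_j(K)$ or $L_j(K)$ only at the moment it enters $H_j$. In particular, it enters each of $I_j(K)$, $L_j(K)$, and $D_j(K)$ at most once per epoch, and enters the latter two only if it enters the first.

Let $\iota_j$ be the number of insertions into the lists $I_j(K)$ after the build, with $\iota_{J+1}:=0$. An element inserted into $I_j(K)$ during an epoch either was in $L_{j+1}(K)$ when the epoch started or was inserted into $I_{j+1}(K)$ during the epoch. There are $O(n^{k-1})$ stems, and $|L_{j+1}(K)|\le\min\{c_{j+1},n\}$. Therefore

$$\iota_j\le\iota_{j+1}+\Big(1+\frac{T}{2^jn}\Big)\,O(n^{k-1})\min\{c_{j+1},n\}\le\iota_{j+1}+O\big(n^k+Tn^{k-2}b\tau\big).$$

Summing over the $O(\log n)$ levels completes the proof. □

### 3.3 SAMPLING

The structure also keeps a set $Q$, the *cursor*. A *cursor move* inserts or removes one element, and to pose a query we move the cursor to the query set. The cursor determines weighted *items* of three kinds:

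- *cold items*: the sets $S\subseteq Q\setminus H$ with $|S|\le k$;
- *watched items*: the pairs $(K,y)$ with $K\subseteq Q$ and $y\in L_0(K)\cap Q$;
- *dormant items*: the pairs $(K,y)$ with $K\subseteq Q$ and $y\in D(K)$.

A cold item *represents* $S$, and a pair represents $K+y$. The weight of an item is that of the set it represents. Note that a dormant item is included whether or not $y\in Q$. Let $U$ be the total weight of the items.

A cold item is always *valid*. A pair $(K,y)$ is valid if $y\in Q$ and $y$ is the smallest hot element of $K+y$. Every $S\subseteq Q$ with $|S|\le k$ is represented by exactly one valid item, so the valid items have total weight $W(Q)$.

Call the structure *sound* at time $t$ if there is no collapse $[s,t]$ with $s$ at or after the latest build. It is always sound at the time of a build. Put $\rho:=1+k+4k\tau(J+1)=\tilde O(\tau)$.

**Lemma 4.** *If the structure is sound and $|R_t\setminus Q|\le\lambda$, then $U\le\rho\,W(Q)$.*

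*Proof.* The cold items weigh at most $W(Q)$. Summing over stems, we also have

$$\sum_{K\subseteq Q}\ \sum_{y\in Q\setminus K}w(K+y)\le k\,W(Q), \tag{3}$$

which bounds the weight of the watched items.

For the dormant items, fix $K$ and $j$. Suppose $y\in D_j(K)$ is the $i$th element of $I_j(K)$, so that $i>c_j$. Let $\Gamma\in\mathcal G$ be the initial segment of the order of $K$ that ends at $y$. Since $|\Gamma\cap A_j|\ge i$, some snapshot $R_s$ in the current epoch of level $j$ satisfies

$$|\Gamma\cap R_s|\ge i/\tau>2^jb\ge b\max\{1,(t-s)/n\}.$$

Soundness gives $|\Gamma\cap R_t|>i/(2\tau)$. As $i/\tau>b\ge4\lambda$, it follows that $|\Gamma\cap Q|\ge i/(4\tau)$.

Now let $z\ge0$, and apply this to the last $y\in D_j(K)$ with $w(K+y)>z$, if there is one. We obtain

$$|\{y\in D_j(K):w(K+y)>z\}|\le4\tau\,|\{y\in Q\setminus K:w(K+y)>z\}|.$$

Integrating over $z$ yields

$$\sum_{y\in D_j(K)}w(K+y)\le4\tau\sum_{y\in Q\setminus K}w(K+y).$$

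Sum over $j$ and over the stems $K\subseteq Q$, and use (3). □

We sample by rejection. The algorithm never tests soundness, and simply rebuilds if it rejects too often. As in the estimator of Huber (2017), it attaches an exponential waiting time to each trial.

**Algorithm** SAMPLE

**S1** Let $\xi:=0$.

**S2** If $U=0$, report that $W(Q)=0$ and stop. Otherwise add to $\xi$ an exponential variable of rate $U$, and draw an item by weight.

**S3** If the item is valid, return $\xi$ and the set it represents.

**S4** If exactly $\lceil(k+1)\rho\ln n\rceil$ items have been rejected in this call, build the structure anew. In either case, go to S2.

We refer to a call of SAMPLE as a *draw*.

**Theorem 5.** *Suppose $|R_t\setminus Q|\le\lambda$. If $W(Q)=0$, a draw reports this. Otherwise, conditionally on the entire past, it returns independent $S$ and $\xi$, where $S\subseteq Q$ has probability $w(S)/W(Q)$ and $\xi$ is exponential with rate $W(Q)$. The expected number of trials is $\tilde O(\tau)$.*

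*Proof.* Let $W(Q)=0$. Then no valid item can be drawn. Unless $U=0$ already, the algorithm rebuilds, after which $U=0$ by Lemma 4.

Let $W(Q)>0$. Without rebuilding, the trials form a Poisson process of rate $U$, and the valid item representing $S$ arrives at rate $w(S)$, independently over $S$. The first valid arrival thus has the stated law. By memorylessness, after any number of rejections, the remaining waiting time and the returned set again have this law. The law does not depend on the collection of items, so replacing that collection in S4 leaves the output distribution unchanged.

After a rebuild, each trial succeeds with probability at least $1/\rho$ by Lemma 4. This bounds the number of trials. □

The output distribution therefore does not depend on any assumption about the walk. Reversibility is needed only for speed.

### 3.4 COUNTING AND RUNNING TIME

**Theorem 6.** *Consider $T$ steps of a local walk, during which the expected numbers of cursor moves and draws are $V$ and $M$. Suppose that $|Q\setminus R_t|=O(n/\tau)$ at all times, and that $|R_t\setminus Q|\le\lambda$ at every draw. Then the structure uses space $\tilde O(n^k)$ and expected time*

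$$\tilde O\Big(\beta n^k+T\big(n^{k-2}\tau+n^{k-1}\tau^{-k}\big)+V\big(n^{k-2}\tau+(n/\tau)^{k-1}\big)+M\tau\Big).$$

*Proof.* We store the items in sum trees as follows.

For each $y\in N$, one tree holds the pairs $(K,y)$ with $K\subseteq Q$ and $y\in L_0(K)$, and a top tree holds the totals of these trees for $y\in Q$. For each stem $K$, one tree holds the pairs $(K,y)$ with $y\in D(K)$, and a top tree holds the totals for $K\subseteq Q$. A change to a list causes $O(1)$ tree updates, which Lemma 3 accounts for. The element in a cursor move lies in $O(n^{k-2})$ stems, each watching at most $c_0$ elements. So the move updates these trees in time $\tilde O(n^{k-2}\tau)$.

One more tree holds the cold items, and we update it after W2 and after each cursor move. By (2), the set $Z:=Q\setminus H$ has size $\tilde O(n/\tau)$. Every $n$ steps, when an epoch of level $0$ starts, we recompute this tree in time $\tilde O((n/\tau)^k)$. Within such an epoch $H$ only grows, so $Z$ gains elements only through cursor moves. Each move creates $\tilde O((n/\tau)^{k-1})$ cold items, and deleting an item is charged to its creation.

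A trial now takes time $O(\log n)$, so by Theorem 5 the trials take expected time $\tilde O(M\tau)$ in total.

Each rebuild adds $\tilde O(n^k)$ to the above bounds. If the structure is unsound at a rebuild, then a collapse lies between the previous build and this one. There are thus at most $C$ such rebuilds. If the structure is sound, Lemma 4 shows that a draw causes a rebuild with probability at most $(1-1/\rho)^{(k+1)\rho\ln n}\le n^{-k-1}$. By Theorem 2, the expected number of rebuilds is $O(\beta+(T+M)n^{-k-1})$. □

Our main result follows by balancing the terms.

**Theorem 7.** *For all weights and every local walk, $T$ steps, $O(T)$ query sets, and $M$ exact draws can be processed in space $\tilde O(n^k)$ and expected time*

$$\tilde O\big(\beta n^k+Tn^{k-2+1/k}+Mn^{1/k}\big).$$

*For $0<\delta,\eta\le1/2$, making $O(\delta^{-2}\log(1/\eta))$ draws suffices to estimate $W(Q)$ within relative error $\delta$ with probability at least $1-\eta$.*

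*Proof.* Keep the cursor at $R_t$ between queries, so that $V=O(T)$, and apply Theorem 6 with $\tau:=\lceil n^{1/k}\rceil$.

For counting, make $m$ draws and return $m/(\xi_1+\dots+\xi_m)$, unless a draw reports $W(Q)=0$. By Theorem 5, $W(Q)(\xi_1+\dots+\xi_m)$ is a sum of $m$ independent exponential variables of rate $1$. By the Chernoff bound, it lies within $m(1\pm\delta/2)$ except with probability $2e^{-\Omega(\delta^2m)}$. □

For example, give weight $1$ to the edges of a graph and weight $0$ to all other sets. One draw then decides, without error, whether $R_t+y$ is independent. Glauber dynamics for the hard-core model can therefore be simulated exactly in amortized time $\tilde O(\sqrt n)$ per step, on every graph and at every fugacity.

## 4 ORDER MCMC

Now let $N$ be the nodes of a Bayesian network. Node $i$ has a weight $w_i(S)$ for each parent set $S$ of size at most $k$, with $w_i(\emptyset)>0$ and with $w_i(S)=0$ if $i\in S$. Write $W_i$ for the corresponding sums. For an ordering $\sigma$ of $N$, let $Q_i$ be the prefix ending at $i$. The posterior of the ordering is

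$$\pi(\sigma)\propto\prod_{i\in N}W_i(Q_i).$$

The *swap chain* proposes exchanging a uniformly random pair of nodes and accepts by the Metropolis rule. Using the incremental updates of Friedman and Koller (2003), a step takes time of order $n^k$.

Substituting estimates into the Metropolis rule would bias the chain. We avoid this by choosing noise that itself respects detailed balance, which is the principle behind the penalty method of Ceperley and Dewing (1999) and the randomized acceptance rules of Nicholls et al. (2012). Fix $0<\epsilon\le1/2$ and put $m:=1+\lceil n/\epsilon^2\rceil$.

**Algorithm** SWAP

**P1** Obtain $\sigma'$ from $\sigma$ by exchanging a uniformly random pair of nodes. Let $Q_i'$ be its prefixes.

**P2** For each $i$, using the weights $w_i$, let $Y_i$ be the total waiting time of $m$ draws at $Q_i$, and $Y_i'$ that of $m+1$ draws at $Q_i'$.

**P3** Move to $\sigma'$ with probability $\min\{1,\prod_iY_i/Y_i'\}$.

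**Lemma 8.** SWAP *is reversible with respect to $\pi$. Its transition probabilities between distinct orderings are at least $1-\epsilon$ times those of the swap chain.*

*Proof.* Let $r:=\pi(\sigma')/\pi(\sigma)$. By Theorem 5, $\prod_iY_i/Y_i'=r\zeta$, where $\zeta=\prod_iG_i/G_i'$ for independent standard gamma variables $G_i$ of shape $m$ and $G_i'$ of shape $m+1$. The proposal is accepted with probability $\alpha(r):=\mathbb E\min\{1,r\zeta\}$.

The density of $(G_i,G_i')$ is proportional to $g^{m-1}(g')^{m}e^{-g-g'}$, and multiplying it by $g/g'$ exchanges its two arguments. Hence $\mathbb E[\zeta\,\psi(\zeta)]=\mathbb E\,\psi(1/\zeta)$ for every measurable $\psi\ge0$. Consequently

$$\alpha(r)=\mathbb E\big[\zeta\min\{1/\zeta,r\}\big]=\mathbb E\min\{\zeta,r\}=r\,\alpha(1/r),$$

which is detailed balance.

Furthermore, $\mathbb E\,\zeta=1$ and

$$\operatorname{Var}\zeta=\Big(\frac{m+1}{m-1}\Big)^n-1\le e^{2\epsilon^2}-1\le4\epsilon^2 .$$

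So $\mathbb E\min\{1,\zeta\}=1-\frac12\mathbb E|\zeta-1|\ge1-\epsilon$. The second claim follows from $\min\{1,r\zeta\}\ge\min\{1,r\}\min\{1,\zeta\}$. □

Comparing Dirichlet forms, we see that the spectral gap of SWAP is at least $1-\epsilon$ times that of the swap chain.

**Theorem 9.** *Let $k\ge3$ and $\epsilon$ be fixed. For all local scores and every initial ordering, $T$ steps of* SWAP *can be simulated in expected time*

$$\tilde O\big(\beta\,n^{k+1+1/(k+1)}+T\,n^{k-1+2/(k+1)}\big).$$

*Proof.* Let $N_p(\sigma)$ be the set of the first $p$ nodes of $\sigma$. A step removes at most one node from this set, and a given node is chosen for a swap with probability $2/n$. By Lemma 8, each map $N_p$ thus defines a local walk with $\lambda=2$.

Put $\tau:=\lceil n^{1/(k+1)}\rceil$ and $d:=\lceil n/\tau\rceil$. For each node $i$ and each multiple $p$ of $d$ with $0\le p\le n$, keep a copy of WATCH that has the weights $w_i$ and follows $N_p(\sigma)$. There are $O(n\tau)$ copies.

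The copy $(i,p)$ answers the queries of node $i$ whose length is in $[p,p+d)$. Such a query, whether a prefix of $\sigma$ or of $\sigma'$, misses at most one element of $N_p(\sigma)$ and has at most $d$ elements outside it. Between steps, the copy responsible for $Q_i$ has its cursor at $Q_i$, and the other copies of node $i$ have theirs at $\emptyset$. The conditions of Theorem 6 then hold.

In one step, a node that is not swapped needs $O(1)$ cursor moves, and each of the two swapped nodes needs $O(n)$. There are $O(nm)=O(n^2)$ draws. Summing the bound of Theorem 6 over the copies gives an additive term $\tilde O(\beta n^{k+1}\tau)$ and, per step,

$$\tilde O\big(n^{k-1}\tau^2+n^k\tau^{1-k}+n^2\tau\big).$$

For $k\ge3$, this is $\tilde O(n^{k-1+2/(k+1)})$. □

One further draw per node gives an exact sample of the network given the ordering. Here $\beta$ is at most $1+\ln n!$ plus the difference between the log scores of the best ordering and the initial one.

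## 5 OPTIMALITY OF THE EXPONENT

We finally show that a local walk can take in an unrelated query, and inspect it, every $\tilde O(n^{2-1/k})$ steps. This matches Theorem 7, since $n^{2-1/k}\cdot n^{k-2+1/k}=n^k$ is the cost of brute force. In this section, only sets of size exactly $k$ have positive weight.

**Theorem 10.** *Suppose a data structure decides whether $W(Q)>0$ for one query per step, along every local walk with $\lambda=1$, in expected time $\beta\,p(n)+T\,t(n)$ for $T$ steps, where $t(n)\ge1$. Let $\mu$ be any distribution on nonempty subsets of $N$. Then $M$ independent queries $B\sim\mu$, each asking whether $W(B)>0$, can be answered online in expected time*

$$\tilde O\big(n\,p(n)+Mn^{2-1/k}\,t(n)\big),$$

*with each answer correct with probability at least $2/3$.*

*Proof.* Put $h:=\lceil n^{1-1/k}\rceil$, $\gamma:=1/(8n)$, and $r:=\gamma^{-1}\big(1+\sum_{q=1}^h1/q\big)$.

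*The walk.* A state consists of a set $B$ in the support of $\mu$ and a tuple $(y_1,\dots,y_q)\in B^q$ with $0\le q\le h$. A state with $q=h$ may also be *locked*. Its set $R$ is $\{y_1,\dots,y_q\}$. A step makes at most one of the following moves.

- For each slot $i\le q$, with probability $\gamma$, redraw $y_i$ uniformly from $B$.
- If the state is unlocked, for each $i\le q$, with probability $\gamma$, delete $y_i$.
- If $q<h$, for each of the $q+1$ positions, with probability $\gamma$, insert there a uniform element of $B$.
- If $q=h$, lock an unlocked state with probability $\gamma$, or unlock a locked one with probability $\gamma/h$.
- If $q=0$, with probability $1/r$, replace $B$ by the next query.

These probabilities sum to at most $(3h+2)\gamma<1$. Give an unlocked state the probability $\mu(B)|B|^{-q}/(2h+1)$, and a locked state $h$ times that. Detailed balance then holds move by move. A step removes at most one element from $R$, and removes a given element with probability at most $2\gamma$. So this is a local walk with $\lambda=1$.

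We start from the first query and the empty tuple. Since $\mu$ has entropy at most $n\ln2$, the expectation of $\beta$ is $O(n)$. At each step we ask whether $W(R_t+y)>0$, with $y$ running cyclically through $B$. We answer yes for $B$ if any of these answers is yes before $B$ is replaced. A yes is always correct.

*The lifetime of a query.* The length of the tuple, with the locked states counted as an extra vertex $*$, is a reversible chain on the path $0,1,\dots,h,*$. Its vertex masses are $1,\dots,1,h$, and its edge conductances are $\gamma,2\gamma,\dots,h\gamma,\gamma$. The resistance between $0$ and $*$ is thus $r$.

By the standard formulas for return times and escape probabilities (Levin and Peres, 2017, Chapters 1 and 9), an excursion from $0$, possibly of one step, has mean length $2h+1$ and reaches $*$ with probability $1/r$. It replaces $B$ with probability $1/r$ as well. A query therefore gets locked before being replaced with probability $1/2$. By Wald's identity, it lives for $(2h+1)r=\tilde O(n^{2-1/k})$ steps in expectation.

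*Detection.* Suppose $S=\{z_1,\dots,z_k\}\subseteq B$ has positive weight. Once locked, the state stays locked for $2nh$ steps with probability at least $3/4$. Condition on this event. The moves in these steps are then independent, and each redraws a given slot with a fixed probability between $\gamma$ and $2\gamma$.

Divide the steps into $h$ rounds of length $2n$. Call a slot *fresh* in a round if it is redrawn in the first half of the round but not in the second. This has probability at least $\frac34(1-e^{-1/8})\ge1/12$. So with probability at least $1/24$, at least $h/24$ slots are fresh.

Given which slots are fresh, their contents during the second half are independent and uniform on $B$. Split the fresh slots into $k-1$ groups of size $\Omega(h)$. The probability that group $i$ contains $z_i$ for every $i<k$ is $\Omega((h/n)^{k-1})=\Omega(1/h)$. In that case $S$ is detected, because $y=z_k$ at some step of the second half. These events are independent over the $h$ rounds. Altogether, $B$ receives a yes with probability at least some constant $c>0$.

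*Amplification.* Stop the walk after $\lceil2M(2h+1)r/c\rceil$ steps, answering no to any remaining queries. By Markov's inequality, this cuts the run short with probability at most $c/2$. The detection and lifetime bounds hold for every fixed sequence of queries. So $\lceil4/c\rceil$ independent copies of the procedure, fed the same queries, all miss a given positive query with probability at most $e^{-2}$. Simulating a step takes time $\tilde O(1)$ and reading a query takes time $O(n)$, so the time bound follows. □

Suppose that $p$ is a polynomial and $t(n)=n^{k-2+1/k-\epsilon}$ for a small $\epsilon>0$. Theorem 10 then gives amortized time $\tilde O(n^{k-\epsilon})$ for OuMv$_k$ under every query distribution. It also gives a clique algorithm. Choose $\ell$ with $n\,p(n)\le n^\ell$, give weight $1$ to the $k$-cliques of a graph, and query the common neighborhoods of $\tilde O(n^\ell)$ random $\ell$-cliques. This detects a $(k+\ell)$-clique in time $\tilde O(n^{k+\ell-\epsilon})$, and the reduction uses no matrix multiplication.

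Theorem 7 thus has the optimal exponent among combinatorial data structures, under the combinatorial clique hypothesis (see Jin and Xu, 2022). We make no such claim for algebraic methods, which have recently overturned related hypotheses (Alman and Vassilevska Williams, 2026).

## 6 CONCLUDING REMARKS

We have shown that the subset queries generated by a reversible chain with random local moves can be answered polynomially faster than by incremental updating. The speedup needs no structure in the weights and no knowledge of the query distribution. Conditions L2 and L3 alone would not suffice for our argument, since without L1 a walk can reach any prescribed set in $O(n\log n)$ steps.

The results have limitations. The time bounds are amortized and hold in expectation, and the counting guarantee is probabilistic, whereas that of a block cover is deterministic. We have not implemented WATCH, and the constants in the analysis are large. Moves that change a query set abruptly, such as arc moves that change a set of non-descendants, are not covered.

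Two questions seem natural. First, Theorem 10 concerns a single local walk, and we do not know whether the term $2/(k+1)$ in Theorem 9 can be lowered to $1/k$. Second, Theorem 2 involves no weights and applies to any polynomial-size family of sets after adjusting $b$. It may therefore speed up other dynamic computations that run inside a sampler.
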